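# Monotone residuals of the alternating direction method for variational inequalities with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection residual of a variational inequality increases with the step size, while its quotient by the step size decreases. We ask whether one sweep of the alternating direction method, with $N$ blocks and $m$ linear constraints, has a residual that depends on the penalty parameter in the same way. Among continuous, positively homogeneous measures of the change made by a sweep, one that works for all monotone problems exists if and only if $N=2$ or $(N,m)=(3,1)$. The same condition decides whether such a measure can be nonincreasing along the iterations. For $m\ge2$ we find the best constants that replace monotonicity in the maximum norm; they grow like $\sqrt N$. We also give sharp monotonicity estimates for the explicit residual with a predicted multiplier. Finally, the exceptional case $(3,1)$ yields convergence of the unmodified three-block method, for every penalty parameter, on solvable monotone problems with one constraint whose blocks have bounded domains or injective coefficient matrices.

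**Keywords.** variational inequalities; alternating direction method; residual function; penalty parameter; global convergence.

**AMS Subject Classification:** 90C30, 90C33, 65K15

## 1 Introduction

Let $N\ge2$. We study the problem of finding $w^*=(x_1^*,\dots,x_N^*,\lambda^*)\in\mathcal W=\mathcal X_1\times\dots\times\mathcal X_N\times\mathbb R^m$ with

$$
(x'-x_i^*)^\top\big(f_i(x_i^*)-A_i^\top\lambda^*\big)\ge0\quad\forall x'\in\mathcal X_i,\ 1\le i\le N,\qquad \sum_{i=1}^NA_ix_i^*=b. \tag{1}
$$

Here $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, $f_i:\mathcal X_i\to\mathbb R^{n_i}$ is continuous and monotone, and $A_i\in\mathbb R^{m\times n_i}$. Throughout, (1) is assumed solvable, and for each $i$ either $A_i$ has full column rank or $\mathcal X_i$ is bounded.

Given $w=(x_1,\dots,x_N,\lambda)\in\mathcal W$ and a penalty $\beta>0$, one sweep of the alternating direction method (ADM) [7] computes $\tilde x_i\in\mathcal X_i$, for $i=1,\dots,N$ in turn, and then $\tilde\lambda$, from

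$$
(x'-\tilde x_i)^\top\big\{f_i(\tilde x_i)-A_i^\top(\lambda-\beta s_i)\big\}\ge0\quad\forall x'\in\mathcal X_i,\qquad\tilde\lambda=\lambda-\beta s_N, \tag{2}
$$

where

$$
s_i=s_i(w,\beta)=\sum_{j\le i}A_j\tilde x_j+\sum_{j>i}A_jx_j-b .
$$

The usual primal and dual residuals are $s_N$ and $\beta A_i^\top(s_N-s_i)$.

For the residual $r(w,\beta)$ of a projection method with step size $\beta$, it is classical [8, 3] that

$$
\|r(w,\beta)\|\ \text{is nondecreasing and}\ \|r(w,\beta)\|/\beta\ \text{is nonincreasing in }\beta. \tag{3}
$$

Liu [15] bases a descent ADM for three blocks on (3). Her method replaces (2) by projections that use the multiplier $\lambda-(\sum A_ix_i-b)$. She observes in [15, Remark 2.1] that she cannot derive (3) for the multiplier $\lambda-\beta(\sum A_ix_i-b)$ of [2], although this is the scaling that appears in (2). This suggests a question: *is the difficulty caused by the choice of residual, or does the alternating direction sweep have no residual satisfying (3)?*

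The question also bears on adaptive penalty rules [10, 16], which are motivated by the expected response of the residuals to $\beta$. For two blocks, ADM is a Douglas–Rachford iteration [7]. He and Yuan [9] proved that a residual is then nonincreasing along the iterations, and Bartels and Milicevic [1] extended this to nonincreasing penalties. For three blocks, Chen, He, Ye and Yuan [4] showed that ADM can diverge, and Xu and Wang [17] recently found a nonconvergent example with only two constraints. The convergence results for $N\ge3$ known to us use strong convexity of some block [13, 14], special relations between the matrices [4], or a reduced multiplier step [11].

We answer the question for all continuous, positively homogeneous functions of $s=(s_1,\dots,s_N)$ that vanish only at $s=0$. One of them satisfies the analogue of (3) on all problems exactly when $N=2$ or $(N,m)=(3,1)$. In the second case it is the hexagonal norm

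$$
\max\{|s_1|,|s_2|,|s_1-s_2|\}.
$$

This norm also leads to a convergence proof for three blocks and one constraint, with the full multiplier step, an arbitrary penalty and no strong monotonicity. The positive statements for $N=2$ are essentially known, and we include them to complete the classification.

Section 2 describes how $s$ can change when the penalty changes or another sweep is made. Section 3 contains the classification, the sharp comparison constants, and the answer for the explicit residual of Liu's remark. Convergence is proved in Section 4, and Section 5 concludes.

## 2 Preliminaries

For $a,c\in\mathbb R^m$, let

$$
\mathcal B(a,c)=\{y:(y-a)^\top(y-c)\le0\}
$$

be the closed ball with diameter $ac$. When $m=1$, it is the interval between $a$ and $c$. Every $y\in\mathcal B(a,c)$ can be written as

$$
y=c+Q(a-c),\qquad Q=Q^\top,\quad0\preceq Q\preceq I. \tag{4}
$$

Indeed, take $Q=0$ if $y=c$, and otherwise $Q=gg^\top/\big(g^\top(a-c)\big)$ with $g=y-c$.

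Since $f_i$ is monotone, so is the set

$$
G_i=\{(A_ix,q):x\in\mathcal X_i,\ (x'-x)^\top(f_i(x)-A_i^\top q)\ge0\ \ \forall x'\in\mathcal X_i\}.
$$

Each subproblem in (2) is strongly monotone or has a compact feasible set, so it is solvable. Its solution satisfies $(A_i\tilde x_i,\lambda-\beta s_i)\in G_i$, and monotonicity shows that $A_i\tilde x_i$ is unique. Thus $s(w,\beta)$ is well defined. With $s_0=\sum A_jx_j-b$, we have

$$
s_i-s_{i-1}=A_i(\tilde x_i-x_i),\qquad\beta s_N=\lambda-\tilde\lambda .
$$

Hence $s$ is a linear encoding of the change in $(A_2x_2,\dots,A_Nx_N,\lambda/\beta)$, and $s=0$ implies that $\tilde w$ solves (1).

Call $w$ *regular* if $(A_Nx_N,\lambda)\in G_N$. The output of every sweep is regular. Put $n=N-1$ and $\bar s=(s_1,\dots,s_n)$. For regular $w$, monotonicity of $G_N$ gives $(s_N-s_n)^\top s_N\le0$. So $s(w,\beta)$ belongs to the cone

$$
\mathcal C=\{s\in(\mathbb R^m)^N:s_N\in\mathcal B(0,s_n)\}.
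$$

**Definition 2.1** A *residual function* is a continuous function $\Phi:\mathcal C\to\mathbb R$ that is positively homogeneous of degree one and positive away from the origin. We consider the following properties. Each is required for all problems with the given $N$ and $m$, all regular $w$, and all $0<\beta<\beta'$.

- **(P1)** $\Phi(s(w,\beta'))\le\Phi(s(w,\beta))$.
- **(P2)** $\beta\,\Phi(s(w,\beta))\le\beta'\,\Phi(s(w,\beta'))$.
- **(P3)** $\Phi(s(\tilde w,\beta))\le\Phi(s(w,\beta))$, where $\tilde w$ is given by (2).

Together, (P1) and (P2) are (3) for $r=\beta s$, with $\Phi$ in place of the Euclidean norm. Property (P3) is monotonicity along the iterations.

We call $\delta=(\delta_1,\dots,\delta_n)$ a *chain for* $\bar s$ if

$$
\delta_i\in\mathcal B(\delta_{i-1},s_i)\quad(1\le i\le n),\qquad\delta_0=0.
$$

Whenever $0<\beta<\beta'$ are given, we write $t=\beta/\beta'$ and $\theta=1-t$.

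**Lemma 2.1** Let $s=s(w,\beta)$, $s'=s(w,\beta')$ and $s^+=s(\tilde w,\beta)$.

(a) There is a chain $\delta$ for $\bar s$ such that, with $\delta'=t\delta$,

$$
\bar s'=\bar s-\theta\delta,\qquad t\bar s=t\bar s'+\theta\delta'. \tag{5}
$$

For any vectors related by (5) and $\delta'=t\delta$, $\delta$ is a chain for $\bar s$ if and only if $\delta'$ is a chain for $\bar s'$.

(b) With $s_0^+=s_N$,

$$
s_i^+\in\mathcal B(s_{i-1}^+,\,s_i-s_N)\qquad(1\le i\le n). \tag{6}
$$

**Proof.** (a) Put $\delta_i=(s_i-s_i')/\theta$. Then $\delta_0=0$ and (5) holds. The two sweeps produce points of $G_i$ whose first components differ by $\theta(\delta_i-\delta_{i-1})$. Their second components differ by $\beta's_i'-\beta s_i=\beta'\theta(s_i-\delta_i)$. Monotonicity therefore says that $\delta$ is a chain. The last assertion follows from $\delta_i'-s_i'=\delta_i-s_i$.

(b) The points of $G_i$ produced by consecutive sweeps differ by $\big(s_i^+-s_{i-1}^+,\ \beta(s_i-s_N-s_i^+)\big)$. Monotonicity gives (6). $\square$

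No further restrictions hold, even for very simple problems. A *test problem* has

$$
A_i=I,\quad b=0,\quad\mathcal X_i=\mathbb R^m,\quad f_i(x)=H_ix+c_i,\quad H_i=H_i^\top\succ0,\quad c_N=0.
$$

It is a strongly convex quadratic program. We always start it at the regular point $w=0$.

**Lemma 2.2** Fix $\bar s\in(\mathbb R^m)^n$ and $0<\beta<\beta'$.

(a) If $\delta$ is a chain for $\bar s$, then along some sequence of test problems

$$
s(w,\beta)\to(\bar s,0),\qquad s(w,\beta')\to(\bar s-\theta\delta,0).
$$

(b) Let $\kappa\in\{0,1\}$ and $s_N=\kappa s_n$, and let $\bar s^+$ satisfy (6). Then along some sequence of test problems

$$
s(w,\beta)\to(\bar s,\kappa s_n),\qquad s(\tilde w,\beta)\to(\bar s^+,\kappa s_n^+).
$$

**Proof.** Given the $H_i$, choose $c_i=-\beta s_i-H_i(s_i-s_{i-1})$ for $i\le n$, where $s_0=0$. Then the first $n$ components of $s(w,\beta)$ are exactly $\bar s$.

Put $Q_i(\gamma)=(H_i+\gamma I)^{-1}H_i$. In a test problem, the second components of the differences in the proof of Lemma 2.1 equal $H_i$ times the first components. Thus the actual chain and the actual next sweep satisfy, for $i\le n$,

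$$
\delta_i=s_i+Q_i(\beta')(\delta_{i-1}-s_i),\qquad
s_i^+=s_i-s_N+Q_i(\beta)(s_{i-1}^+-s_i+s_N).
$$

For the last block,

$$
s_N=Q_N(\beta)s_n,\qquad s_N'=Q_N(\beta')s_n',\qquad s_N^+=Q_N(\beta)s_n^+.
$$

For fixed $\gamma$, the matrix $Q_i(\gamma)$ can be any symmetric matrix with spectrum in $(0,1)$. For $i\le n$, let it tend to the matrix supplied by (4). In (a) let $H_N\to0$, and in (b) let $Q_N(\beta)\to\kappa I$. $\square$

## 3 Monotonicity of the residuals

For a function $\Psi$ on $(\mathbb R^m)^n$, consider the following conditions, each required for every $\bar s$ and every chain $\delta$ for $\bar s$:

$$
\text{(A)}\quad\Psi(\bar s-\delta)\le\Psi(\bar s),\qquad\qquad\text{(B)}\quad\Psi(\delta)\le\Psi(\bar s).
$$

**Lemma 3.1** Let $\Phi$ be a residual function and $\Psi(\bar s)=\Phi(\bar s,0)$. Then (P1) implies (A), and each of (P2) and (P3) implies (B).

Conversely, if $\Psi$ is a norm, then $\Phi(s)=\Psi(\bar s)$ is a residual function. It satisfies (P1) if (A) holds, and (P2) if (B) holds.

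**Proof.** By Lemma 2.2(a) and continuity, (P1) gives $\Psi(\bar s-\theta\delta)\le\Psi(\bar s)$. Let $\theta\to1$.

Suppose (P2) holds, and let $\delta'$ be a chain for an arbitrary $\bar s'$. Define $\delta=\delta'/t$ and $\bar s=\bar s'+\theta\delta$. Lemmas 2.1(a) and 2.2(a) give $\Psi(t\bar s'+\theta\delta')\le\Psi(\bar s')$. Let $t\to0$.

When $s_N=0$, condition (6) says that $\bar s^+$ is a chain for $\bar s$. So (P3) implies (B), by Lemma 2.2(b) with $\kappa=0$.

For the converse, note that $\bar s=0$ forces $s=0$ in $\mathcal C$. Then apply the triangle inequality to $\bar s'=t\bar s+\theta(\bar s-\delta)$ and to the second identity in (5). $\square$

The next lemma is the main obstruction. Its proof uses the familiar fact that many successive projections can rotate a vector with almost no loss of length, as in Hundal's construction [12].

**Lemma 3.2** Let $m\ge2$. A continuous function $\Psi$ satisfying (A) or (B) depends only on $\|s_1\|$.

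**Proof.** Fix $j\le n$ and an orthogonal projector $\Pi$ on $\mathbb R^m$.

In case (A), use the coordinates $\xi_i=s_i$ and put $g=\Pi\xi_j-\xi_j$. Take the chain with $\delta_i=0$ for $i<j$ and $\delta_i=-g$ for $i\ge j$. Passing from $\bar s$ to $\bar s-\delta$ adds $g$ to each of $\xi_j,\dots,\xi_n$.

In case (B), use the coordinates $\xi_i=(-1)^i(s_i-s_{i-1})$, reading $s_0$ as $0$, and again put $g=\Pi\xi_j-\xi_j$. Take the chain with $\delta_i=s_i$ for $i\ne j$ and $\delta_j=s_{j-1}+\Pi(s_j-s_{j-1})$. Passing from $\bar s$ to $\delta$ adds $g$ to $\xi_j$ and, if $j<n$, to $\xi_{j+1}$.

In either case, denote the increment of $\xi$ by $E_jg$. It is linear in $g$, its components with index below $j$ vanish, and its components with indices $j$ and $j+1$ (when present) equal $g$. We have

$$
\Psi\big(\xi+E_j(\Pi\xi_j-\xi_j)\big)\le\Psi(\xi).
$$

Let $\xi_j'$ have the same length as $\xi_j\neq0$ and make an angle $\omega$ with it. Projecting successively onto $k$ lines at angles $\omega/k,2\omega/k,\dots,\omega$ in a plane containing both vectors carries $\xi_j$ to $\cos^k(\omega/k)\,\xi_j'$. Let $k\to\infty$, and then exchange the roles of $\xi_j$ and $\xi_j'$. This gives

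$$
\Psi(\xi+E_jg)=\Psi(\xi)\qquad\text{whenever }\|\xi_j+g\|=\|\xi_j\|. \tag{7}
$$

We now remove the coordinates one at a time. Suppose $\Psi$ depends only on $\xi_1,\dots,\xi_{j+1}$, where $1\le j<n$, and fix $\xi_1,\dots,\xi_j$ with $\xi_j\ne0$. By (7) at index $j+1$, we can write $\Psi=\psi(\|\xi_{j+1}\|)$.

For any $\gamma\in(0,2\|\xi_j\|]$, there is $g$ with $\|g\|=\gamma$ and $\|\xi_j+g\|=\|\xi_j\|$. By (7), $\Psi$ is unchanged in each of the steps

$$
(\xi_j,\xi_{j+1})\to(\xi_j+g,\ \xi_{j+1}+g)\to(\xi_j+g,\ -\xi_{j+1}-g)\to(\xi_j,\ -\xi_{j+1}-2g).
$$

Taking $\xi_{j+1}=\rho g/\gamma$ gives $\psi(\rho)=\psi(\rho+2\gamma)$ for every $\rho\ge0$ and every such $\gamma$. Hence $\psi$ is constant. By continuity, $\Psi$ is independent of $\xi_{j+1}$ also when $\xi_j=0$.

By induction, $\Psi$ depends only on $\xi_1=\pm s_1$. Finally apply (7) with $j=1$. $\square$

**Theorem 3.1** For $N\ge2$ and $m\ge1$, the following are equivalent.

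(i) Some residual function satisfies both (P1) and (P2).

(ii) Some residual function satisfies (P3).

(iii) $N=2$, or $N=3$ and $m=1$.

In the two cases of (iii), all three properties hold, respectively, for

$$
\Phi(s)=\|s_1\|\qquad\text{and}\qquad\Phi(s)=\max\{|s_1|,|s_2|,|s_1-s_2|\}.
$$

If $N\ge3$ and $m\ge2$, no residual function satisfies even one of (P1), (P2), (P3).

**Proof.** *Case $N=2$.* If $\delta_1\in\mathcal B(0,s_1)$, then both $\delta_1$ and $s_1-\delta_1$ have norm at most $\|s_1\|$. This gives (A) and (B), hence (P1) and (P2). The points $s_2$ and $s_1-s_2$ lie in $\mathcal B(0,s_1)$ and are symmetric about its center. So (6) gives $s_1^+\in\mathcal B(s_2,s_1-s_2)\subseteq\mathcal B(0,s_1)$, which proves (P3).

*Case $N=3$, $m=1$.* Here $\Phi(s)$ is the length of the smallest interval $S$ containing $0,s_1,s_2$. For any chain, $0,\delta_1,\delta_2\in S$, which proves (B). Also $s_2-\delta_2$ lies between $0$ and $s_2-\delta_1$. So the three numbers $0$, $s_1-\delta_1$, $s_2-\delta_2$ lie in $S-\delta_1$, which proves (A).

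For (P3), condition (6) gives

$$
\Phi(s^+)\le\operatorname{diam}\{0,s_1^+,s_2-s_3\},\qquad s_1^+\in\mathcal B(s_3,s_1-s_3).
$$

The diameter is convex in $s_1^+$, so it suffices to check the endpoints. Recall that $s_3\in\mathcal B(0,s_2)$. At $s_1^+=s_3$, the diameter is at most $|s_2|$. At $s_1^+=s_1-s_3$, it equals $\operatorname{diam}\{s_3,s_1,s_2\}\le\Phi(s)$.

*Case $N\ge3$, $m\ge2$.* If $\Phi$ has any one of the properties, Lemmas 3.1 and 3.2 show that $\Phi(\bar s,0)$ depends only on $\|s_1\|$. It therefore vanishes whenever $s_1=0$. This is impossible because $n\ge2$.

*Case $N\ge4$, $m=1$.* We use vectors with $s_3=\dots=s_n$ and display only $s_1,s_2,s_3$. Repeating the third entry preserves both the chain condition and (6).

Suppose (P1) and (P2) hold. For every real $c$, the vector $(0,1,1)$ is a chain for $(1,1,c)$, and $(1,1,c-1)$ is a chain for $(1,0,c-1)$. By (B) and (A),

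$$
\Psi(1,1,c-1)\le\Psi(1,0,c-1)\le\Psi(1,1,c).
$$

Hence $\Psi(1,1,-k)\le\Psi(1,1,0)$ for all positive integers $k$. Dividing by $k$ and letting $k\to\infty$ gives $\Psi(0,0,-1)\le0$, a contradiction.

Suppose instead that (P3) holds. Writing $s_N$ after a semicolon, consider

$$
(1,1,1;0)\to(0,0,1;1)\to(1,-1,0;0)\to(1,-1,-1;-1)\to(2,2,0;0)\to(2,2,2;0). \tag{8}
$$

Every arrow satisfies (6), because each $s_i^+$ equals $s_{i-1}^+$ or $s_i-s_N$. The last four arrows are limits of pairs of consecutive sweeps, by Lemma 2.2(b) with $\kappa=1,1,1,0$.

For the first arrow, use the test problems of Lemma 2.2(b) with $\kappa=0$, but replace $\mathcal X_N$ by $[-1,\infty)$. The first sweep is unaffected, since it gives $\tilde x_N=-\beta/(\beta+H_N)>-1$. In the second sweep only the last block is affected, and its value is

$$
\max\{-1,\ \tilde x_N-\beta s_n^+/(\beta+H_N)\}.
$$

As $H_N\to0$, both values of this block tend to $-1$. Hence $s_N^+-s_n^+\to0$ and $s_N^+\to1$, as required.

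By (P3) and continuity, $\Phi$ does not increase along any arrow of (8). But the last vector is twice the first, a contradiction. $\square$

**Remark 3.1** The negative assertions use only strongly convex quadratic programs with $A_i=I$ and $b=0$, with a single bound constraint in one step. So they remain true if $\Phi$ may depend on the $A_i$ and $b$.

The equivalence of (i)–(iii) also survives if $\Phi$ may depend on $\beta$. Property (P3) involves only one penalty. Under (P1) and (P2), Lemma 2.2(a) with the chains $\delta=0$ and $\delta=\bar s$ gives $\Psi(\bar s,\beta')\le\Psi(\bar s,\beta)$ and the reverse inequality, so $\Psi$ is independent of $\beta$.

**Remark 3.2** When $m=1$, either (P1) or (P2) *alone* can be achieved for every $N$. Each $\delta_i$ lies in the convex hull of $0,s_1,\dots,s_i$, so $\max_{i\le n}|s_i|$ satisfies (B).

The norm $\sum_{i\le n}2^{-i}|s_i|$ satisfies (A). Indeed, a chain depends affinely on each scalar $Q$ in (4), so it suffices to consider chains with $\delta_i\in\{\delta_{i-1},s_i\}$. In $\bar s-\delta$, an entry with $\delta_j=s_j$ loses its weight $2^{-j}$, and it is subtracted from later entries of total weight less than $2^{-j}$.

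Although monotonicity fails in general, its failure is bounded independently of the problem and of the penalties. Write $\|s\|_\infty=\max_i\|s_i\|$.

**Theorem 3.2** For every regular $w$ and $0<\beta<\beta'$,

$$
\|s(w,\beta')\|_\infty\le\Big(1+\big(1-\tfrac{\beta}{\beta'}\big)\sqrt{N-2}\Big)\|s(w,\beta)\|_\infty, \tag{9}
$$

$$
\beta\|s(w,\beta)\|_\infty\le\sqrt{N-1}\ \beta'\|s(w,\beta')\|_\infty. \tag{10}
$$

If $m\ge2$, the factor in (9) is optimal for each pair $\beta<\beta'$, and $\sqrt{N-1}$ is the smallest constant for which (10) holds for all such pairs.

**Proof.** Since $\|s_N\|\le\|s_n\|$ on $\mathcal C$, only the indices $i\le n$ matter. For any chain,

$$
\|\delta_{i-1}\|^2+\|s_i\|^2-\|\delta_i\|^2
=\|\delta_i-\delta_{i-1}-s_i\|^2-2(\delta_i-\delta_{i-1})^\top(\delta_i-s_i)\ge0.
$$

Thus $\|\delta_i\|\le\sqrt i\,\|s\|_\infty$, and

$$
\|s_i-\delta_i\|\le\|s_i-\delta_{i-1}\|\le(1+\sqrt{i-1})\|s\|_\infty .
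$$

Now (9) follows from $s_i'=ts_i+\theta(s_i-\delta_i)$. Applying the first bound to the chain $\delta'$ in (5) gives $t\|s\|_\infty\le(t+\theta\sqrt n)\|s'\|_\infty$, which implies (10).

For sharpness, choose unit vectors $s_i\perp\delta_{i-1}$ successively, and put $\delta_i=\delta_{i-1}+s_i$. This is a chain with $\|\delta_i\|=\sqrt i$; in the plane it can be drawn as the spiral of Theodorus. Use this pair as $(\bar s',\delta')$ in (5) and let $t\to0$. By Lemma 2.2(a), the constant in (10) is optimal.

For (9) with $n\ge2$, use the same construction for $i<n$, and set $s_n=-\delta_{n-1}/\sqrt{n-1}$ and $\delta_n=\delta_{n-1}$. Then $s_n-\theta\delta_n=(1+\theta\sqrt{n-1})s_n$, and Lemma 2.2(a) applies again. For $n=1$, take $\delta=0$. $\square$

We return to the explicit residual of [15, Remark 2.1]. Write

$$
u=(x_1,\dots,x_N),\quad T(u)=(f_i(x_i))_i,\quad\mathcal U=\prod_i\mathcal X_i,\quad M=(A_1,\dots,A_N),\quad v=Mu-b .
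$$

With $P_{\mathcal U}$ the Euclidean projection, this residual is

$$
e(w,\beta)=\begin{pmatrix}u-P_{\mathcal U}\big[u-\beta\big(T(u)-M^\top(\lambda-\beta v)\big)\big]\\ \beta v\end{pmatrix}.
$$

**Theorem 3.3** Let $M\ne0$, let $\|M\|$ be its spectral norm, and let $w\in\mathcal W$.

(a) $\|e(w,\beta)\|$ is nondecreasing for $0<\beta\le2/\|M\|$.

(b) $\exp(-\beta\|M\|/2)\,\|e(w,\beta)\|/\beta$ is nonincreasing for all $\beta>0$.

For every such $M$, the interval in (a) cannot be enlarged, and the coefficient $1/2$ in (b) cannot be reduced on any interval. In particular, there is no interval of values of $\beta$ on which the second half of (3) holds for all problems.

**Proof.** Let $\rho(\beta)$ be the first component of $e$. It is locally Lipschitz in $\beta$. The vector

$$
\rho/\beta-T(u)+M^\top\lambda-\beta M^\top v
$$

is normal to $\mathcal U$ at $u-\rho$. Put $d=\beta\rho'(\beta)$ and $g=\beta^2M^\top v$. At each point of differentiability, monotonicity of the normal cone gives $(d-\rho-g)^\top d\le0$. Consequently

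$$
-\tfrac14\|g\|^2\le\|d\|^2-g^\top d\le\rho^\top d\le\|\rho\|\,\|\rho+g\|\le\|\rho\|^2+\|\rho\|\,\|g\|.
$$

We have $\frac\beta2\frac{d}{d\beta}\|e\|^2=\rho^\top d+\|\beta v\|^2$ and $\|g\|\le\beta\|M\|\,\|\beta v\|$. Therefore, almost everywhere,

$$
\Big(1-\frac{\beta^2\|M\|^2}{4}\Big)\|\beta v\|^2\le\frac\beta2\frac{d}{d\beta}\|e\|^2\le\Big(1+\frac{\beta\|M\|}{2}\Big)\|e\|^2. \tag{11}
$$

Integration proves (a) and (b).

For sharpness, fix $\beta_0>0$ and a unit vector $v$ with $\|M^\top v\|=\|M\|$. Take $w=0$, $b=-v$ and $T(u)=u+c$. Take the $\mathcal X_i$ to be balls large enough to contain the solution of the problem without set constraints and to make the projection inactive near $\beta_0$. Then $d=\rho+g$ near $\beta_0$, and the choice of $c$ makes $\rho(\beta_0)$ arbitrary. At $\beta_0$, the choice $\rho=-g/2$ gives equality on the left of (11), and $\rho=g/(\beta_0\|M\|)$ gives equality on the right. $\square$

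## 4 Convergence for three blocks and one constraint

In this section $N=3$ and $m=1$; the dimensions $n_i$ are arbitrary. We iterate (2) without modification, so $w^{k+1}=\tilde w^k$. Dividing the $f_i$ and $\lambda$ by $\beta$, we may assume $\beta=1$.

For $y\in\mathbb R$, let $J_iy$ be the unique number $p$ with $(p,y-p)\in G_i$, and put $K_iy=y-J_iy$. These maps are defined on all of $\mathbb R$ because the subproblems are solvable. Both are nondecreasing, and hence 1-Lipschitz.

Represent a regular point by

$$
X=(p,\zeta)=(A_2x_2,\ A_3x_3+\lambda),
$$

so that $A_3x_3=J_3\zeta$ and $\lambda=K_3\zeta$. The three subproblems in (2) evaluate $J_1$, $J_2$, $J_3$ at

$$
\lambda-A_2x_2-A_3x_3+b,\qquad A_2x_2+\lambda-s_1,\qquad A_3x_3+\lambda-s_2,
$$

respectively. A sweep is therefore the map

$$
F(X)=\big(J_2y(X),\ J_3\zeta+K_2y(X)\big),\qquad y(X)=p+K_1(K_3\zeta-J_3\zeta+b-p). \tag{12}
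$$

Every solution of (1) gives a fixed point of $F$. Moreover $F(X)-X=(s_2-s_1,-s_2)$, so the residual function of Theorem 3.1 is the length of $F(X)-X$ in the norm

$$
\|(a,c)\|_{\rm hex}=\max\{|a|,|c|,|a+c|\}.
$$

For two points $X=(p,\zeta)$ and $X'=(p',\zeta')$, write

$$
X-X'=(a,c),\qquad F(X)-F(X')=(a^+,c^+),
$$

$$
h=J_3\zeta-J_3\zeta',\qquad\ell=K_3\zeta-K_3\zeta',\qquad d=y(X)-y(X').
$$

By (12) and the monotonicity of the $J_i$ and $K_i$,

$$
c=h+\ell,\quad h\ell\ge0,\quad d\in\mathcal B(a,\ell-h),\quad a^+\in\mathcal B(0,d),\quad a^++c^+=h+d. \tag{13}
$$

**Lemma 4.1** We have $\|(a^+,c^+)\|_{\rm hex}\le\|(a,c)\|_{\rm hex}$. If equality holds and $h\ell>0$, then $|a|\ge|c|$.

**Proof.** By (13), $c^+$ lies between $h$ and $h+d$. Using convexity in $d$, and then $|\ell-h|\le\max\{|h|,|\ell|\}$, we get

$$
\|(a^+,c^+)\|_{\rm hex}\le\|(d,h)\|_{\rm hex}
\le\max\big\{\|(a,h)\|_{\rm hex},\|(\ell-h,h)\|_{\rm hex}\big\}
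=\max\{|a|,|a+h|,|h|,|\ell|\}.
$$

Now $|h|,|\ell|\le|c|$, and $a+h$ lies between $a$ and $a+c$. This proves the inequality. If $h\ell>0$, then each of $|h|$, $|\ell|$ and $|a+h|$ is strictly smaller than $\|(a,c)\|_{\rm hex}$. Equality then requires $|a|=\|(a,c)\|_{\rm hex}\ge|c|$. $\square$

A nonexpansive map may have periodic orbits, so a further argument is needed. We use the theorem of Freudenthal and Hurewicz [6]: *a nonexpansive map of a compact metric space onto itself is an isometry.*

**Theorem 4.1** Let $N=3$ and $m=1$, and let the assumptions of Section 1 hold. For every $\beta>0$ and every $w^0\in\mathcal W$, the ADM sequence $\{w^k\}$ is bounded, the sequence $(A_1x_1^k,A_2x_2^k,A_3x_3^k,\lambda^k)$ converges, and every cluster point of $\{w^k\}$ solves (1). If the $A_i$ have full column rank, then $\{w^k\}$ converges to a solution.

**Proof.** For $k\ge1$ the iterates are regular, and $X^{k+1}=F(X^k)$. Since $F$ is nonexpansive and has a fixed point, $\{X^k\}$ is bounded. Its set $\mathcal K$ of cluster points is nonempty and compact, and $F(\mathcal K)=\mathcal K$. So $F$ is an isometry on $\mathcal K$.

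*Step 1: $J_3\zeta$ or $K_3\zeta$ is constant on $\mathcal K$.* Let $D_h,D_\ell,D_p,D_q$ be the oscillations (maximum minus minimum) over $\mathcal K$ of

$$
J_3\zeta,\qquad K_3\zeta,\qquad J_2y(X),\qquad K_2y(X).
$$

Since the maps $J_i$ and $K_i$ are nondecreasing, $\zeta$ has oscillation $D_h+D_\ell$ and $y(X)$ has oscillation $D_p+D_q$. Because $F(\mathcal K)=\mathcal K$, formula (12) shows that $p$ has oscillation $D_p$ and that $D_h+D_\ell\le D_h+D_q$. Together with the condition on $d$ in (13), this yields

$$
D_\ell\le D_q,\qquad D_p+D_q\le\max\{D_p,\ D_h+D_\ell\}. \tag{14}
$$

Suppose $D_h>0$ and $D_\ell>0$. Apply Lemma 4.1 to two points of $\mathcal K$ at which $\zeta$ is largest and smallest. For this pair $h\ell=D_hD_\ell>0$, and equality holds because $F$ is an isometry on $\mathcal K$. Hence $D_p\ge D_h+D_\ell$. Now (14) gives $D_q=0$ and then $D_\ell=0$, a contradiction.

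*Step 2: every $X\in\mathcal K$ is fixed.* Put $(a_k,c_k)=F^{k+1}(X)-F^k(X)$, and let $d_k$ be the corresponding quantity in (13). The vectors $(a_k,c_k)$ have bounded partial sums, and they all have the same hexagonal norm $\rho$. Suppose $\rho>0$.

If $D_h=0$, then $h=0$ and $\ell=c_k$. By (13), $a_{k+1}$ and $c_{k+1}$ lie in $\mathcal B(0,d_k)$ and have sum $d_k$. Thus $|d_k|=\rho$ for every $k$. Also

$$
d_{k+1}\in\mathcal B(a_{k+1},c_{k+1})\subseteq\mathcal B(0,d_k).
$$

So $d_k$ is a nonzero constant, and the partial sums of $a_k+c_k$ are unbounded. This is a contradiction.

If $D_\ell=0$, then $\ell=0$ and $h=c_k$. With $\sigma_k=a_k+c_k$, (13) gives

$$
\sigma_{k+1}\in\mathcal B(0,\sigma_k),\qquad d_k\in\mathcal B(a_k,a_k-\sigma_k),\qquad a_{k+1}\in\mathcal B(0,d_k).
$$

The $\sigma_k$ have one sign and bounded partial sums, so $\sigma_k\to0$. Hence $|a_k|\to\rho$. For large $k$, the numbers $d_k$ and $a_{k+1}$ then have the sign of $a_k$. So the partial sums of $a_k$ are unbounded, again a contradiction. Thus $\rho=0$.

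*Step 3: conclusion.* The sequence $\{X^k\}$ has a cluster point that is fixed by $F$. By nonexpansiveness, the whole sequence converges to it. Hence $A_2x_2^k$, $A_3x_3^k$ and $\lambda^k$ converge. Also $X^{k+1}-X^k\to0$ gives $s(w^k,\beta)\to0$, and so $A_1x_1^k$ converges as well.

Each $\{x_i^k\}$ is bounded, because $A_i$ is injective or $\mathcal X_i$ is bounded. Passing to the limit in (2) along a convergent subsequence shows that every cluster point solves (1). The last assertion follows from injectivity. $\square$

**Remark 4.1** The restriction $m=1$ cannot be relaxed. Xu and Wang [17, Theorem 2.1] exhibit a convex quadratic program with $N=3$, $m=2$, $A_i=I$ and a unique primal–dual solution, on which (2) with $\beta=1$ has an orbit of minimal period 66. Thus two is the smallest number of constraints for which three-block ADM can fail to converge.

## 5 Conclusions

The difficulty noticed in [15] is intrinsic. For the explicit residual with the predicted multiplier, one half of (3) holds exactly up to $\beta\|M\|=2$, and the other half needs an exponential correction. For the full sweep, a residual function with both properties exists only for two blocks, or for three blocks and one constraint. These are also the only cases with a residual function that is nonincreasing along the iterations, and in the second of them the unmodified method converges for every penalty.

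The negative results concern functions of a single sweep, and they do not imply divergence. In particular, we have not decided whether (2), with its full multiplier step, always converges when $m=1$ and $N\ge4$.
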